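## ON THE ACCURACY OF TWO ANNEALED GENETIC ALGORITHMS WITH A GIVEN POPULATION SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two genetic algorithms on a finite set, with vanishing mutations and Boltzmann selection, are considered. Cerf's algorithm alternates mutation and selection, and the algorithm of Del Moral and Miclo chooses between them at random. We ask how far from optimal their limit can be, over all fitness functions whose oscillation is below a given bound, when the population size $N$ is fixed in advance. When all mutations have the same cost, we find the exact order of this error on every mutation graph. It is $1/N$ for both algorithms if some mutation cannot be undone in one step. On an undirected graph the error of Cerf's algorithm is of order $1/N^2$, unless the graph has no induced path on four vertices, in which case it vanishes for large $N$. On an undirected graph the second algorithm minimizes every fitness function if and only if $N$ exceeds the diameter. We also compare the critical heights of the two algorithms for large populations and symmetric mutation costs.

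**Key words.** genetic algorithms, generalized simulated annealing, virtual energy, critical population size, cographs

**AMS subject classifications.** 60J27, 60F10, 92D15

**Introduction.** Let $S$ be a finite set with at least two points, $k$ an irreducible Markov kernel on $S$, and $f:S\to\mathbb R_+$ a fitness function to be minimized. The *mutation graph* $\mathcal G$ has an arrow from $u$ to $v\ne u$ when $k(u,v)>0$. Each arrow carries a strictly positive cost $a(u,v)$. We put $a(u,u)=0$, and $a=+\infty$ on the remaining pairs. For $N\ge2$, the mutation and selection kernels on $E=S^N$ at inverse temperature $\beta$ are

$$Q^{(1)}_\beta(x,y)=\prod_{i=1}^N k_\beta(x_i,y_i),\qquad Q^{(2)}_\beta(x,y)=\prod_{i=1}^N\frac{\sum_j e^{-\beta f(x_j)}1_{\{x_j=y_i\}}}{\sum_j e^{-\beta f(x_j)}},$$

where $k_\beta$ is the Markov kernel with off-diagonal entries $k(u,v)e^{-\beta a(u,v)}$. This paper is concerned with the two algorithms

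$$Q_\beta=Q^{(1)}_\beta Q^{(2)}_\beta\qquad\text{and}\qquad \tilde Q_\beta=\alpha Q^{(1)}_\beta+(1-\alpha)Q^{(2)}_\beta,\quad 0<\alpha<1,$$

which we call *alternating* and *mixed*. A tilde marks the objects attached to the second. A common factor in $a$ and $f$ can be absorbed into $\beta$, so we take the smallest cost of an arrow to be $1$. We speak of *unit costs* when every arrow costs $1$.

Under sufficiently slow logarithmic cooling, each algorithm settles on a set $V^\star$ of uniform populations $(u,\dots,u)$, which we regard as a subset of $S$. Write $f^\star$ for the set of global minima of $f$, $\delta(f)$ for its oscillation, $\Delta f$ for the smallest nonzero difference between its values, and $R$ for the diameter of $\mathcal G$. Cerf [2], [3] proved that, for each $f$, the alternating algorithm satisfies $V^\star\subset f^\star$ above a critical population size. Del Moral and Miclo [5] introduced the mixed algorithm. For unit costs, their sufficient conditions for the two algorithms are respectively

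$$N>\frac{(1+\delta(f))R}{\min(1,\Delta f)}\qquad\text{and}\qquad N>\frac{R}{\min(1,\Delta f)}.\tag{1}$$

These conditions, like Cerf's, involve the gap $\Delta f$, which is rarely known. We therefore reverse the order of the quantifiers and ask what a population of a given size guarantees. The quantity of interest is

$$r_N(\delta)=\sup\big\{f(u)-\min f\;:\;\delta(f)\le\delta,\ u\in V^\star\big\},\qquad \delta>0.$$

For unit costs, with $\mathcal G$ and $\delta$ fixed, the answer is the following.

| Mutation graph | Alternating, $r_N(\delta)$ | Mixed, $\tilde r_N(\delta)$ |
|---|---|---|
| Some arrow has no reverse | order $1/N$ | order $1/N$ |
| Undirected, with an induced path on four vertices | order $1/N^2$ | $0$ for $N>R$ |
| Undirected, with no such path (a *cograph*) | $0$ for $N>2+\delta$ | $0$ for $N>R$ |

On undirected graphs the factor $1/\Delta f$ in (1) is thus never of the right order. For the mixed algorithm it can be deleted, and the resulting condition $N>R$ is sharp. For the alternating algorithm the worst-case critical size is of order $1/\sqrt{\Delta f}$, except on cographs.

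Population sizes independent of $f$ are known when selection uses only the ordering of the fitness values. See François [7], [8] for deterministic selection of the best individual, and Cerf [4] for ranking selection in another asymptotic regime. In those models a small gap does not weaken selection, whereas here it does. Our proofs borrow from [2], [5] the device of a single individual exploring ahead of the population. Geneticists call such a crossing a tunnel [10]. They also know that a population fixing one symmetric mutation at a time evolves reversibly, with an energy proportional to $Nf$; see Sella and Hirsh [11]. We show that tunnels preserve this reversibility in the mixed algorithm and slightly break it in the alternating one.

Section 1 contains the upper bounds, for general costs. They rest on a genealogical estimate of the cost of a transition and on a comparison with a minimum spanning tree. In section 2.1 we prove the classification above, and in section 2.2 we translate it into population sizes. Section 2.3 takes up the comparison of the two critical heights, which was left open in [5]. The zero-cost mutations allowed in [5] are not considered here.

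**1. General results.** In this section both algorithms are treated at once and the tildes are omitted. We set $\sigma=1$ for the alternating algorithm and $\sigma=0$ for the mixed one. We assume throughout that $\delta(f)\le\delta$.

**1.1. Reduction to uniform populations.** Put $\hat f(x)=\min_i f(x_i)$. The costs of a mutation step and of a selection step are

$$V^{(1)}(x,y)=\sum_i a(x_i,y_i),\qquad V^{(2)}(x,y)=\sum_i\big(f(y_i)-\hat f(x)\big),$$

with $V^{(2)}(x,y)=+\infty$ unless every $y_i$ occurs in $x$. The communication cost $V(x,y)$ is $\min_z\{V^{(1)}(x,z)+V^{(2)}(z,y)\}$ if $\sigma=1$, and $\min\{V^{(1)}(x,y),V^{(2)}(x,y)\}$ if $\sigma=0$.

An $x$-graph is a spanning tree directed toward $x$. The virtual energy $W(x)$ is the least $V$-cost of an $x$-graph over $E$, normalized by subtracting a constant so that $\min W=0$. We set $V^\star=\{W=0\}$. Let $H(x,y)$ be the least $t$ such that $x$ and $y$ are joined by a sequence whose consecutive terms $p,p'$ satisfy

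$$\min\{W(p)+V(p,p'),\ W(p')+V(p',p)\}\le t.$$

The critical height is $c=\max_{x\neq y}\{H(x,y)-W(x)-W(y)\}$.

The invariant measure $\pi_\beta$ lies within constant factors of $e^{-\beta W}$ for large $\beta$. Let $X_t$ have generator $Q_{\beta_t}-I$, where $\beta_t=K^{-1}\log t$ for large $t$ and $K>c$. By [5, Corollary 1], the total variation distance between the law of $X_t$ and $\pi_{\beta_t}$ tends to $0$, whatever the value of $N$. Hence $P(X_t\in V^\star)\to1$, and every point of $V^\star$ keeps a probability bounded away from $0$.

A *history* is a finite sequence of mutation and selection steps. When $\sigma=1$ it must consist of successive pairs (mutation, selection). Let $C(x,y)$ be the least cost of a history from $x$ to $y$. We identify $u\in S$ with $(u,\dots,u)$.

Every population leads to a uniform one at no cost, and leaving a uniform population costs at least $1$. The reduction of Freidlin and Wentzell [9, Chapter 6, Lemmas 4.1–4.3] therefore gives

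$$W(x)=\min_{u\in S}\{W(u)+C(u,x)\},\qquad W(u)=F(u)-\min_S F,\tag{2}$$

where $F(u)$ is the least $C$-cost of a $u$-graph over $S$. In particular $V^\star\subset S$.

For $u\ne v$ in $S$, we call $e(u,v)=W(u)+C(u,v)$ the *elevation* of the transition $u\to v$. The following standard facts are recorded in the form we need.

LEMMA 1. *For every nonempty proper subset $A$ of $S$,*

$$e(A):=\min_{u\in A,\,v\notin A}e(u,v)=\min_{u\in A,\,v\notin A}e(v,u).\tag{3}$$

*Moreover,*

$$c=\max_A\Big\{e(A)-\min_AW-\min_{S\setminus A}W\Big\}.\tag{4}$$

*Proof.* By (2) and the tree formula, the chain on $S$ with rates $e^{-\beta C(u,v)}$ has an invariant measure of order $e^{-\beta W}$. Its stationary flows into and out of $A$ are equal, which gives (3).

For $x\in E$, choose $\phi(x)\in S$ with $C(x,\phi(x))=0$, and choose $\psi(x)\in S$ attaining the first minimum in (2). Fix $t$. Say that two points of $S$ are linked if they are joined by a chain, possibly empty, of transitions of elevation at most $t$, directions being ignored.

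Since $W(y)\le W(x)+V(x,y)$, distinct linked points satisfy $H\le t$. Conversely, if $W(x)+V(x,y)\le t$, then $\psi(x)$ is linked to both $\phi(x)$ and $\phi(y)$. So $H(u,v)\le t$ implies that $u$ and $v$ are linked. It follows that $H(u,v)$ is the largest $e(A)$ over the sets $A$ separating $u$ from $v$.

The right side of (4) is thus the maximum defining $c$, restricted to uniform pairs, and it is at least $1$. Other pairs give nothing larger, because $W\circ\phi\le W$ and

$$H(x,y)\le\max\{W(x),W(y),H(\phi(x),\phi(y))\},$$

the last term being omitted if $\phi(x)=\phi(y)$. $\square$

**1.2. An accuracy theorem.** A *path* is a sequence $\gamma=(z_0,\dots,z_j)$, $j\ge1$, of distinct points following the arrows of $\mathcal G$. Let $a(\gamma)$ be its total cost and $n(\gamma)=j-1$ its number of interior points. Let $d(u,v)$ be the least cost of a path from $u$ to $v$. We define

$$\Lambda=\max_{u\ne v}\ \min_{\gamma:u\to v}\{a(\gamma)+\sigma\delta\,n(\gamma)\},$$

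so that $\Lambda=R+\sigma\delta(R-1)$ for unit costs. We also define

$$b_h(\gamma)=Nh+a(\gamma)+\sigma\sum_{0<i<j}(f(z_i)-h)^+ .$$

The *barrier* $b(\gamma)$ is the value of $b_h(\gamma)$ at $h=h(\gamma):=\max\{f(z_0),f(z_j)\}$. Note that $b_h(\gamma)$ is nondecreasing in $h$ when $n(\gamma)\le N$.

The next two lemmas are proved in section 1.3.

LEMMA 2. *Let $\gamma=(z_0,\dots,z_j)$ be a path from $u$ to $v$. If $\sigma=1$, suppose that $f\ge f(u)$ at its interior points. Then*

$$C(u,v)\le a(\gamma)+\sigma\sum_{0<i<j}\big(f(z_i)-f(u)\big)+N\big(f(v)-f(u)\big)^+.\tag{5}$$

*Furthermore, $C(u,u^\star)\le\Lambda$ for all $u\in S$ and $u^\star\in f^\star$.*

LEMMA 3. *Let $u\ne v$. Then $C(u,v)\ge d(u,v)$. If $C(u,v)<N$, there is a path $\gamma$ from $u$ to $v$ with $n(\gamma)<N$ and $b(\gamma)\le Nf(u)+C(u,v)$.*

In particular,

$$C(u,v)\ge\min\big\{N,\ d(u,v)+N(f(v)-f(u))^+\big\}.\tag{6}$$

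In (4) we may replace $A$ by its complement, and so assume that $A$ misses a given $u^\star\in f^\star$. Lemma 2 then gives $c\le\Lambda$. A single cooling constant $K>\Lambda$ therefore serves for all the fitness functions under consideration.

Suppose now that $a$ is symmetric. A *tunnel* is a path $\gamma$ with $f>h(\gamma)$ at all its interior points. A single arrow is a tunnel. Let $B(u,v)$ be the least barrier of a tunnel from $u$ to $v$, with $B(u,v)=+\infty$ if there is none. Let $n(u,v)$ be the number of interior points of a chosen optimal tunnel. The function $B$ is symmetric and is finite on the edges of $\mathcal G$.

PROPOSITION 1. *Suppose that $a$ is symmetric and $N>\Lambda$. Let $T$ be a minimum spanning tree of $S$ for the weights $B$, directed toward a point $u^\star\in f^\star$. Every arrow $u\to u'$ of $T$ satisfies*

$$N\big(f(u')-f(u)\big)^++n(u,u')\le\Lambda-1,\tag{7}$$

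*and for every $v\in V^\star$,*

$$W(u^\star)+N\big(f(v)-f(u^\star)\big)\le\sigma D,\qquad D:=\sum_{(u\to u')\in T}n(u,u')\big(f(u')-f(u)\big)^+.\tag{8}$$

*Proof.* Let $g$ be a $v$-graph over $S$ of cost $F(v)=\min F$. We first show, without using symmetry, that

$$C(u,u')\le\Lambda\quad\text{for every arrow }u\to u'\text{ of }g.\tag{9}$$

If the route of $g$ from $u^\star$ to $v$ avoids $u$, replace the arrow $u\to u'$ by $u\to u^\star$. This gives a $v$-graph. Otherwise replace it by $v\to u^\star$, which gives a $u$-graph. The new arrow costs at most $\Lambda$ and the new graph costs at least $\min F$. This proves (9).

Next, let $T_t$ be the forest formed by the edges of $T$ of weight at most $t$. Since $T$ is minimal, two points with $B\le t$ are connected in $T_t$. We claim that

$$C(u,u')<N\ \text{ and }\ Nf(u)+C(u,u')\le t\quad\Longrightarrow\quad u,u'\text{ are connected in }T_t.\tag{10}$$

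Take the path $\gamma$ given by Lemma 3 and cut it at all its points with $f\le h(\gamma)$. Each piece $\gamma'$ is a tunnel, and

$$b(\gamma')\le b_{h(\gamma)}(\gamma')\le b(\gamma)\le t.$$

This proves (10).

Apply (10) to the pair $(u,u^\star)$. The route of $T$ from $u$ to $u^\star$ starts with the arrow $u\to u'$, so $B(u,u')\le Nf(u)+\Lambda$. On the other hand,

$$B(u,u')\ge N\max\{f(u),f(u')\}+n(u,u')+1.$$

These two inequalities give (7).

By (9) and (10), the arrows of $g$ with $Nf(u)+C(u,u')\le t$ form a forest whose components lie within those of $T_t$. They are therefore no more numerous than the edges of $T_t$. This holds for every $t$, and both trees have $|S|-1$ edges, so

$$\sum_TB\le F(v)+N\sum_{u\ne v}f(u).$$

Finally, (5) applied to an optimal tunnel reads

$$Nf(u)+C(u,u')\le B(u,u')+\sigma\,n(u,u')\big(f(u')-f(u)\big)^+.$$

Summing over the $u^\star$-graph $T$, we get

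$$F(u^\star)+N\sum_{u\ne u^\star}f(u)\le\sum_TB+\sigma D.$$

The two estimates of $\sum_TB$ yield (8). $\square$

If $\sigma D=0$ for every choice of $u^\star$, then (8) shows that $V^\star=f^\star$. The general bounds now follow.

THEOREM 1. *Let $N>\Lambda$.*

1. *For both algorithms, $r_N(\delta)\le(|S|-1)(\Lambda-1)/N$.*
2. *If $a$ is symmetric, the alternating algorithm satisfies*
$$r_N(\delta)\le\frac{(|S|-1)(\Lambda-1)^2}{4N^2}.$$
3. *If $a$ is symmetric, the mixed algorithm satisfies $V^\star=f^\star$ for every $f$. In this case $\Lambda=\max_{u\ne v}d(u,v)$ does not depend on $\delta$.*

*Proof.* By (6) and (9), each arrow on the route of $g$ from $u^\star$ to $v$ raises $f$ by at most $(\Lambda-1)/N$. This gives the first assertion. By (7), each of the $|S|-1$ terms of $D$ is at most $(\Lambda-1)^2/(4N)$. The other two assertions follow from (8). $\square$

**1.3. The cost of a transition.** It remains to establish the two lemmas.

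*Proof of Lemma 2.* Let one individual walk along $\gamma$ while the others stay at $u$. If $\sigma=1$, the selection following its visit to an interior point $z_i$ reproduces the population unchanged, at cost $f(z_i)-f(u)$. If $\sigma=0$, no selection is made during the walk. A final selection picks $v$ all $N$ times, at cost $N(f(v)-f(u))^+$. This proves (5).

Now take a path $\gamma$ from $u$ to $u^\star$, and cut it at each point where $f$ is at most all its previous values. The endpoint $u^\star$ is such a point. Inequality (5) applies to each piece, and its last term vanishes. The total cost is at most $a(\gamma)+\sigma\delta\,n(\gamma)$. $\square$

*Proof of Lemma 3.* Let $x(0),x(1),\dots$ be an optimal history from $u$ to $v$. In a mutation step, the parent of an individual is the one with the same index. In a selection step, we assign to each individual a parent of its own type. The ancestors of the first individual of the final population form the *line*.

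The successive types of the line trace a walk from $u$ to $v$. Let $\gamma$ be its loop erasure. Let $m$ be the number of mutations off the line. The mutations cost at least $a(\gamma)+m$, whence $C(u,v)\ge d(u,v)$.

Assume from now on that $C(u,v)<N$. There are then fewer than $N$ mutations in all, so $m<N$ and $n(\gamma)<N$.

Given a level $\lambda$, call an individual *high* if its fitness exceeds $\lambda$, and *low* otherwise. Let $s(\lambda)$ be the total number of high offspring in those selection steps that start from a population containing a low individual. The selection steps cost $\int s(\lambda)\,d\lambda$ in total. Put $h=\max_t\hat f(x(t))$, so that $h\ge h(\gamma)$. We claim that

$$s(\lambda)\ge N-m\qquad\text{for }f(u)\le\lambda<h.\tag{11}$$

Everyone is low at time $0$. Let $\tau$ be the first time at which everyone is high. Since there are fewer than $N$ mutations, some selection step ends at a time $t\le\tau$. Take the last such $t$, and let $p$ be the number of high individuals in $x(t)$. All selection steps up to time $t$ are counted in $s(\lambda)$, so $s(\lambda)\ge p$. The other $N-p$ individuals all mutate between $t$ and $\tau$, and in particular $p\ge1$. There are three cases.

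- The line is high at time $t$. Then these $N-p$ individuals are off the line, and $m\ge N-p$.
- The line is low at time $t$, and an earlier selection step had a high offspring. Then $m\ge N-p-1$ and $s(\lambda)\ge p+1$.
- The line is low at time $t$, and no earlier selection step had a high offspring. The parent of a high member of $x(t)$ has then mutated since the preceding selection, or since time $0$ if there was none. Its index differs from that of the line, which is low at time $t-1$. This is one more mutation off the line, so $m\ge N-p$.

Inequality (11) holds in each case.

If $\sigma=1$, the line passes through a selection step at each interior point $z$ of $\gamma$. That step contributes to $s(\lambda)$ for $h\le\lambda<f(z)$. Summing over the interior points $z$, we obtain

$$C(u,v)\ge a(\gamma)+m+(N-m)\big(h-f(u)\big)+\sigma\sum_z(f(z)-h)^+.$$

As $C(u,v)<N$, this forces $h-f(u)<1$. Hence $m+(N-m)(h-f(u))\ge N(h-f(u))$, and

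$$Nf(u)+C(u,v)\ge b_h(\gamma)\ge b(\gamma).\qquad\square$$

**2. Applications.** From now on, plain symbols refer to the alternating algorithm and tildes to the mixed one. We assume unit costs in sections 2.1 and 2.2.

**2.1. The order of the error.** The classification announced in the introduction reads as follows.

THEOREM 2. *Assume unit costs, and fix $\mathcal G$ and $\delta>0$.*

1. *If some arrow of $\mathcal G$ has no reverse, then $Nr_N(\delta)$ and $N\tilde r_N(\delta)$ lie between two positive constants for large $N$.*
2. *If $\mathcal G$ is undirected and has an induced path on four vertices, then $N^2r_N(\delta)$ lies between two positive constants for large $N$.*
3. *If $\mathcal G$ is a cograph and $N>2+\delta$, then $V^\star=f^\star$ whenever $\delta(f)\le\delta$.*
4. *If $\mathcal G$ is undirected, then $\tilde V^\star\subset f^\star$ holds for every $f$ if and only if $N>R$. In that case $\tilde V^\star=f^\star$.*

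Theorem 2 is the combination of Theorem 1 with the next three propositions.

PROPOSITION 2.

1. *If some arrow has no reverse and $N\ge2/\delta$, then $r_N(\delta)$ and $\tilde r_N(\delta)$ are at least $1/(2N)$.*
2. *Let $\mathcal G$ be undirected and $\delta\ge2$. If $N\le R$, then $\tilde r_N(\delta)\ge1$. If $N\le R+(R-1)(\delta-1)$, then $r_N(\delta)\ge1$.*

*Proof.* The arguments are the same for both algorithms.

For the first assertion, let $u\to v$ be an arrow with no reverse. Set $f(u)=0$, $f(v)=1/(2N)$, and $f=\delta$ elsewhere. Then $C(u,v)\le3/2$ by (5), while every transition out of $v$ costs at least $2$ by (6). Identity (3) with $A=\{v\}$ gives $W(v)+2\le W(u)+3/2$. So $u\notin V^\star$.

For the second, let $d(u,v)=R$. Set $f(u)=0$, $f(v)=1$, and $f=\delta$ elsewhere. By Lemma 3 and the hypothesis on $N$, every transition out of $v$ costs at least $N$. Hence $F(u)\ge N+|S|-2$.

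Form a $v$-graph by sending each other point to a neighbor closer to $v$. The arrow out of $u$ costs at most $N$, since all individuals may mutate together. No arrow ends at $u$, so the other arrows do not increase $f$ and cost $1$. Thus $F(v)\le F(u)$, and $V^\star$ contains a point other than $u$. $\square$

The lower bound of order $1/N^2$ comes from a ratchet. Across an edge, the alternating algorithm weighs a fitness difference by the factor $N$. Across a tunnel with one interior point, it weighs it by $N+1$. A landscape that rises along edges and falls through tunnels can therefore carry the population upward.

PROPOSITION 3. *Suppose that $\mathcal G$ is undirected and has an induced path with $3m$ edges, $m\ge1$. Put $\delta_0=\min(\delta,1)$. For every $N\ge32/\delta_0$ there is a function $f$ with $\delta(f)\le\delta$ such that*

$$f(u)-\min f\ \ge\ \frac{\delta_0}{8}\min\Big(1,\frac m{N^2}\Big)\qquad\text{for all }u\in V^\star.$$

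*Proof.* Write the induced path as $P=(u_0,v_1,w_1,u_1,\dots,v_m,w_m,u_m)$, and set

$$\varepsilon=\frac{\delta_0}8\min\Big(\frac1{N^2},\frac1m\Big),\qquad\eta=\frac{\delta_0}{4N},\qquad\theta=\frac4N.$$

Then $(N+1)\varepsilon<\eta<\theta\le\delta_0/8$. Define

$$f(u_i)=i\varepsilon,\qquad f(v_i)=f(u_{i-1})+\eta,\qquad f(w_i)=f(u_{i-1})+\theta,$$

and $f=\delta_0$ outside $P$. Thus $\min f=0$, and $f\le\delta_0/4$ on $P$. Let $L$ be the list $(u_0,v_1,u_1,\dots,v_m,u_m)$, and put $\tau=2+\delta_0/2<3$.

*Step 1. If $p\in L$, $q\ne p$ and $C(p,q)<\tau$, then $q$ is next to $p$ in the list $L$.*

By (6), $f(q)-f(p)<2/N$, so $q\in P$. The path given by Lemma 3 has at most two edges. It has no interior point outside $P$, for then $C(p,q)\ge2+3\delta_0/4$. As $P$ is induced, $q$ lies within two steps of $p$ along $P$. If $q=w_i$, then $p\in\{u_{i-1},v_i,u_i,v_{i+1}\}$ and

$$f(q)-f(p)\ge\theta-\eta-\varepsilon>2/N,$$

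which is impossible. The remaining candidates are the neighbors of $p$ in the list.

*Step 2. If $p,q$ are neighbors in $L$ and $e(p,q)<\tau$, then $e(q,p)=e(p,q)$.*

Step 1 gives $e(L)\ge\tau$. By (3), no transition of elevation less than $\tau$ enters or leaves $L$. Split the list between $p$ and $q$, and let $A$ be the part containing $p$. Only $p\to q$ and $q\to p$ can cross the boundary of $A$ at elevation less than $\tau$. The claim follows from (3).

*Step 3. We have $C(u_i,v_i)\ge2+(\theta-\varepsilon)+N(\eta-\varepsilon)$.*

The right side is less than $3$, so only histories with at most two mutations matter. Since $u_i$ and $v_i$ are not adjacent, these mutations are $u_i\to z$ and then $z\to v_i$, where $z=w_i$ or $z\notin P$. In both cases $f(z)-f(u_i)\ge\theta-\varepsilon$.

The selection following the first mutation keeps $z$ in the presence of $u_i$, and so costs at least $\theta-\varepsilon$. The type $u_i$ must disappear in a selection step. If it does so in this same step, the cost is at least $N(\theta-\varepsilon)>3$. If it does so in a later step, that step costs at least $N(\eta-\varepsilon)$.

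*Step 4. Location of $V^\star$.*

Suppose that $W(u_{i-1})=0$ for some $1\le i\le m$. By (5), $e(u_{i-1},v_i)\le1+N\eta<\tau$. Step 2 and $C\ge1$ give $W(v_i)\le N\eta$. By (5) again,

$$e(v_i,u_i)\le N\eta+2+\theta-\eta<\tau.$$

Steps 2 and 3 now yield

$$W(u_i)=e(v_i,u_i)-C(u_i,v_i)\le(N+1)\varepsilon-\eta<0,$$

a contradiction. Hence $u_0,\dots,u_{m-1}\notin V^\star$.

Each $u_j$ is a strict local minimum of $f$, so by (6) every transition out of it costs more than $1$. For a neighbor $p$ of $u_j$ in $\mathcal G$, identity (3) gives

$$W(u_j)+1<e(\{u_j\})\le W(p)+1.$$

This excludes all the $v_i$ and $w_i$ from $V^\star$. Therefore $f\ge m\varepsilon$ on $V^\star$. $\square$

One tooth of this ratchet requires an induced path on four vertices. In the absence of such a path the error disappears.

PROPOSITION 4. *If $\mathcal G$ is a cograph, $\delta(f)\le\delta$ and $N>2+\delta$, then $V^\star=f^\star$.*

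*Proof.* Shortest paths in an induced subgraph are induced. So two points of a connected subset of $\mathcal G$ are adjacent or have a common neighbor in that subset. In particular $\Lambda\le2+\delta$. An optimal tunnel has no chord, so it has at most one interior point.

Among the minimum spanning trees for $B$, choose $T$ minimizing the sum of $f(u)+f(u')$ over its edges. Direct $T$ toward any $u^\star\in f^\star$. By Proposition 1, it suffices to show that $D=0$.

If $D>0$, then $T$ has an arrow $u_0\to u_1$ with $f(u_1)>f(u_0)$ whose ends are not adjacent in $\mathcal G$. Follow $T$ along $u_0,u_1,\dots,u_j$, stopping at the first $j\ge2$ with $f(u_j)\le f(u_0)$. For $1\le i\le j$ we have

$$h_i:=\max\{f(u_{i-1}),f(u_i)\}>f(u_0).$$

Minimality of $T$ gives

$$B(u_0,u_j)\ge B(u_{i-1},u_i),\qquad1\le i\le j.\tag{12}$$

If $u_0$ and $u_j$ were adjacent, then $B(u_0,u_j)\le Nf(u_0)+1<B(u_0,u_1)$, contrary to (12). They therefore have a common neighbor $p$ in the union of the optimal tunnels from $u_{i-1}$ to $u_i$, $1\le i\le j$.

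Suppose that $p$ is the interior point of the $i$th tunnel. Then $f(p)>h_i>f(u_0)$, so $(u_0,p,u_j)$ is a tunnel, and

$$B(u_0,u_j)\le(N-1)f(u_0)+2+f(p)<(N-1)h_i+2+f(p)=B(u_{i-1},u_i).$$

This again contradicts (12).

Thus $p=u_l$ with $2\le l<j$, the value $l=1$ being excluded by nonadjacency. In this case

$$B(u_0,u_l)\le Nf(u_l)+1\le B(u_{l-1},u_l).$$

Replacing the edge $\{u_{l-1},u_l\}$ by $\{u_0,u_l\}$ gives another minimum spanning tree. Since $f(u_0)<f(u_{l-1})$, this contradicts the choice of $T$. $\square$

*Remark.* If the oscillation is not bounded, Proposition 2 shows that no population size makes the alternating algorithm minimize every $f$, unless $\mathcal G$ is complete. On a complete graph $\Lambda=1$, and every $N\ge2$ does.

**2.2. Critical population sizes.** Let $N_c(\varepsilon)$ be the least $N_0\ge2$ such that the alternating algorithm satisfies $V^\star\subset f^\star$ for all $N\ge N_0$ and all $f$ with $\delta(f)\le\delta$ and $\Delta f\ge\varepsilon$. Condition (1) gives $N_c(\varepsilon)=O(1/\varepsilon)$.

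COROLLARY 1. *Assume unit costs, and fix $\mathcal G$ and $\delta$. As $\varepsilon\to0$, the size $N_c(\varepsilon)$ is of exact order $1/\varepsilon$, $1/\sqrt\varepsilon$ and $1$ in cases 1, 2 and 3 of Theorem 2, respectively.*

*Proof.* The inclusion $V^\star\subset f^\star$ holds as soon as $r_N(\delta)<\Delta f$, which gives the upper bounds. For the lower bounds, note that the function in the first part of Proposition 2 has $\Delta f=1/(2N)$. The function in Proposition 3, with $m=1$, has $\Delta f=\delta_0/(8N^2)$. $\square$

*Example.* Let $S=\{0,1\}^\ell$ with $\ell\ge3$, a mutation being the change of one coordinate. Then $R=\ell$. The cube contains induced cycles whose length is at least a fixed positive fraction of $2^\ell$; see Evdokimov [6] and Abbott and Katchalski [1]. Proposition 3 and Theorem 1 give an absolute constant $\kappa>0$ such that

$$\frac18\min\Big(1,\frac{\kappa\,2^\ell}{N^2}\Big)\le r_N(1)\le\frac{\ell^2\,2^\ell}{N^2}\qquad\text{for }N\ge\max(32,2\ell).$$

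In particular, the factor $|S|-1$ in the second part of Theorem 1 cannot be dropped.

Fix a tolerance less than $1/8$. The size beyond which the alternating algorithm meets this tolerance for all $f:S\to[0,1]$ is $2^{\ell/2+O(\log\ell)}$. The mixed algorithm has no error at all, for any $f$, from $N=\ell+1$ onward.

**2.3. Comparison of the critical heights.** We return to general costs. The problem of comparing $c$ and $\tilde c$ is raised in [5, section 2.1.2]. For symmetric costs, the following result settles it throughout the range of sizes for which [5, Theorem 3] applies to both algorithms.

THEOREM 3. *Suppose that $a$ is symmetric and $N\min(1,\Delta f)>\Lambda$, where $\Lambda$ is computed with $\sigma=1$ and $\delta=\delta(f)$. Then $\tilde c\le c$.*

*Proof.* By (7), $D=0$, so $V^\star=\tilde V^\star=f^\star$. Fix $u^\star\in f^\star$. Choose $A$ attaining the maximum in (4) for the mixed algorithm, with $u^\star\notin A$. Then $\tilde e(A)=\min_A\tilde W+\tilde c$.

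Call a transition of the mixed algorithm *shallow* if its elevation is less than $\tilde e(A)$. No shallow transition enters or leaves $A$. One within $A$ costs less than $\tilde c\le\Lambda$, so by (6) it does not increase $f$. No shallow transition therefore enters a set $A\cap\{f>t\}$, and by (3) none leaves it. Consequently, shallow transitions within $A$ join points of equal fitness. Between such points $\tilde C=d$ by Lemmas 2 and 3, and $d$ is symmetric.

Let $A_0$ be the set of minimizers of $\tilde W$ on $A$. Suppose that $\tilde e(A_0)<\tilde e(A)$. Then a transition $w\to v$ entering $A_0$ at elevation $\tilde e(A_0)$ is shallow, and $w\in A\setminus A_0$. The reverse transition has the same cost and a strictly smaller elevation, contrary to (3).

Hence $\tilde e(A_0)\ge\tilde e(A)$, and every transition out of $A_0$ has $\tilde C\ge\tilde c$. Every alternating history is also a mixed history, so $C\ge\tilde C$. Since $W(u^\star)=0$, formula (4) gives

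$$c\ge e(A_0)-\min_{A_0}W\ge\tilde c.\qquad\square$$

*Examples.*

1. The inequality can be strict. Take a path on three points with unit costs, $f=(0,1,0)$ and $N>3$. Then $\tilde c\le R=2$. Lemma 3 and (4), with $A$ reduced to one endpoint, give $c\ge3$.

2. Without symmetry the inequality can be reversed for all large $N$. Take $S=\{o,u,v,w\}$, with fitness values $0,1,1,2$, and the five arrows

$$a(u,v)=a(v,o)=3,\qquad a(v,w)=a(w,u)=a(o,u)=1.$$

For large $N$, Theorem 1 gives $V^\star=\tilde V^\star=\{o\}$. Transitions that increase $f$ cost at least $N$, and transitions out of $u$ cost at least $3$.

For the mixed algorithm $\tilde C(v,u)=2$, so (3) at $\{u\}$ gives $\tilde W(v)\ge\tilde W(u)+1$. Since $\tilde C(v,o)=3$ and $\tilde C(u,o)=6$, the set $A=\{u,v\}$ shows that $\tilde c\ge4$.

For the alternating algorithm, every transition out of $v$ costs at least $3$ by Lemma 3. Identity (3) at $\{u\}$ and at $\{v\}$ then gives $W(w)\ge W(u)\ge W(v)$. So $W$ does not increase along the chain $w\to u\to v\to o$, each step of which costs at most $3$. Given $A\not\ni o$, follow this chain from a minimizer of $W$ on $A$ until it leaves $A$. This shows that $e(A)\le\min_AW+3$, and hence $c\le3<\tilde c$.
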